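# Adjusting for a Learned Score: Minimax Rates and the Limits of the $n^{-1/4}$ Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose two groups are to be compared at equal values of a score that must itself be learned. For example: among patients with the same true risk, is one group referred to a specialist less often? The true risk is a conditional mean given a high-dimensional record, and we only have a fitted model of it. Debiased estimators for such problems are known, but it has been open how accurate the fitted model must be. We determine the minimax error up to constants, both for a black-box model with a mean squared error guarantee and for a score learned from a hypothesis class of given size. The answer depends on the outcome regression and the propensity, viewed as functions of the score. For a scalar score, our bounds match whenever one of these functions has two derivatives. The familiar rule that $n^{-1/4}$-accurate models suffice for $\sqrt n$-consistency then holds if and only if both do. If either has less than one derivative, even an $n^{-1/2}$-accurate model is not enough. The optimal estimator is the value of a bilinear game, and it needs overlap only given the score.

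## 1 Introduction

We study how to adjust a comparison for a score that is never observed. For example, a hospital may ask whether two groups of patients are referred at different rates once their risk of a complication is accounted for (compare Jung et al., 2018). Adjusting for the whole medical record would answer a different question. It may also be impossible, since the record can determine group membership. The variable to adjust for is the true risk, the conditional probability of a complication given the record.

Estimation usually has three steps: learn the score, regress on it, and average. If the score were observed, smoothness of the outcome regression could make up for roughness of the propensity, and conversely (Robins et al., 2009; Newey and Robins, 2018). When the score is learned, the simplest approach treats the fitted score as the true one, which leaves a bias of first order in its error $\delta$. Double machine learning (Chernozhukov et al., 2018) suggests that a correction should reduce this to $\delta^2$, so that $\delta=n^{-1/4}$ would suffice.

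We show that this is true only if both functions of the score have two derivatives. Otherwise no estimator achieves $\delta^2$, and no finite amount of smoothness in one function repairs the other. Our contributions are:

1. We prove lower bounds for every dimension of the score and every pair of smoothness levels.
2. We give an estimator that attains them, without logarithmic loss, under a smoothness condition that for a scalar score is met by two derivatives of either function. It needs only mean squared error guarantees, and no smoothness of the density of the score.
3. We find the corresponding rate when the score is learned from a hypothesis class. In that case no model for the outcome or the group given the full record is needed.

**Related work.** The closest literature concerns generated regressors (Pagan, 1984). Hahn and Ridder (2013) derive influence functions for three-step estimators. Mammen et al. (2012, 2016) analyze plug-in estimators under uniform convergence and entropy conditions on the first stage. Escanciano and Pérez-Izquierdo (2023) construct debiased estimators and give sufficient conditions for asymptotic normality. Wu et al. (2026) debias the regression curve itself, under sup-norm guarantees, and leave minimax lower bounds for it open. We use the same first-order correction as the last two papers. None of these works gives necessary conditions on the first stage.

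Our black-box formulation is that of Balakrishnan et al. (2023). Jin and Syrgkanis (2024) show in it that the product of errors is optimal for treatment effects with observed covariates, and Bonvini et al. (2024) add smoothness restrictions to that problem. Gu et al. (2026) exploit the learner's class in the partial linear model when the second nuisance cannot be estimated. In these problems the variable that defines the adjustment is observed. Gui and Veitch (2023) fit the propensity on a learned conditional-mean representation inside a doubly robust estimator, so that overlap is needed only given the representation. Our weights are also functions of the learned representation alone.

## 2 Notation and Problem Setup

We observe $n$ independent copies of $(X,W,A,Y)$. The record $X$ lies in an arbitrary space, $A\in\{0,1\}$ is the group, and $Y\in[-1,1]$ is the outcome. The label $W\in[-L,L]^k$ defines the score
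$$\eta(X)=\mathbb E[W\mid X]\in T=[-1,1]^k .$$
Define
$$m(t)=\mathbb E[Y\mid A=1,\eta(X)=t],\qquad g(t)=\mathrm P(A=1\mid \eta(X)=t),\qquad \alpha=1/g .$$
We also write $(Z_0,Z_1,Z_2)=(1,A,AY)$ and $\mu_j(X)=\mathbb E[Z_j\mid X]$.

The Hölder ball $H^\beta(L)$ contains the functions on $T$ whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, the highest ones being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Thus "two derivatives" means a Lipschitz gradient. Fix $\beta,\gamma>0$ and $L\ge4$. The model $\mathcal P$ consists of the distributions satisfying:

1. (Design) $\eta(X)$ has a density in $[1/L,L]$ with respect to the uniform law on $T$.
2. (Overlap given the score) $g\ge 1/L$.
3. (Smoothness) $m\in H^\beta(L)$ and $g\in H^\gamma(L)$.

The group may be a deterministic function of $X$, and $Y$ may depend on $X$ beyond the score.

Let $s=\min\{\beta,\gamma\}$ and $S=\max\{\beta,\gamma\}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2(P)$ norm. Constants in $\lesssim$ and $\asymp$ depend only on $k,\beta,\gamma,L$.

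## 3 Estimand and Lower Bounds

The estimand is the score-adjusted mean
$$\theta=\mathbb E[m(\eta(X))].$$
It is the mean outcome of group 1 after reweighting to the score distribution of the population. A risk-adjusted disparity is a difference of two such means.

**Black-box score.** We are given fixed functions $\hat\eta$, with values in $T$, and $\hat\mu_1,\hat\mu_2$, with values in $[-1,1]$. They may have been trained on other data. Let
$$\mathcal R_{\rm bb}=\sup_{\hat\eta,\hat\mu}\ \inf_{\hat\theta}\ \sup\Big\{\mathbb E_P|\hat\theta-\theta| : P\in\mathcal P,\ \|\hat\eta-\eta\|\le\delta,\ \max_{j=1,2}\|\hat\mu_j-\mu_j\|\le\varepsilon\Big\}.$$
The value $\varepsilon=1$ covers having no model for $\mu_1,\mu_2$.

**Score from a hypothesis class.** We are given a class $\mathcal F$ of $T$-valued functions with approximation error at most $\rho$. Let
$$\mathcal R_{\rm cl}=\sup_{|\mathcal F|\le N}\ \inf_{\hat\theta}\ \sup\Big\{\mathbb E_P|\hat\theta-\theta| : P\in\mathcal P,\ \min_{f\in\mathcal F}\|f-\eta\|\le\rho\Big\}.$$
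Both outer suprema also range over the space of records.

**What the data cannot reveal.** Informally, a perfectly calibrated model can still hide a spread of size $\delta$ in the true scores of units with the same prediction. Suppose $\beta\ge\gamma$, and let this spread differ between units with high and low outcomes, in a pattern that oscillates at scale $h$. This changes $m$ by a second difference of order $\delta^2/h^2$, which smoothness permits if $\delta^2/h^2\le h^\beta$.

The change affects $\theta$ through its correlation with $1/g$, which can oscillate with amplitude $h^\gamma$. The resulting ambiguity is $\delta^2h^{\gamma-2}$, and it exceeds $\delta^2$ when $\gamma<2$. Shifting the scores in place of spreading them gives a first difference and a threshold at $\gamma=1$. This leads to the exponents
$$\tau_j=\min\Big\{1,\ \frac{S+s}{S+j}\Big\},\qquad j=1,2,$$
and the rates
$$r_{\rm bb}=n^{-1/2}+\big(\min\{\delta,n^{-1/2}\}+\varepsilon\delta\big)^{\tau_1}+\delta^{2\tau_2},$$
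$$r_{\rm cl}=\big(n^{-1/2}+\rho\big)^{\tau_1}+\Big(\frac{\log N}{n}\Big)^{\tau_2}.$$

**Theorem 1.** *Let $\beta,\gamma>0$, $k,n\ge1$, $\delta,\varepsilon,\rho\in[0,1]$ and $2\le N\le e^n$. Then $\mathcal R_{\rm bb}\gtrsim r_{\rm bb}$ and $\mathcal R_{\rm cl}\gtrsim r_{\rm cl}$.*

See Appendix B for the proof.

The hard instances have an exactly uniform score, so smoothness of its density would not help. The term $\delta^{2\tau_2}$ remains with unlimited data and with $\mu_1,\mu_2$ known exactly.

## 4 Method

We now construct an estimator that attains these rates. For a function $\phi$ on $T$, let $\nu_j(\phi)=\mathbb E[Z_j\phi(\eta(X))]$. Then $\nu_0(\phi)=\nu_1(\alpha\phi)$ and $\nu_2(\phi)=\nu_1(m\phi)$. This gives the doubly robust identity (Robins et al., 1994)
$$\Phi(u,v):=\nu_0(u)+\nu_2(v)-\nu_1(uv)=\theta-\nu_1\big((u-m)(v-\alpha)\big).\tag{1}$$

### 4.1 Plug-in and corrected moments

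The plug-in estimate of $\nu_j(\phi)$ replaces $\eta$ by $\hat\eta$. Since $W-\hat\eta$ is conditionally unbiased for $\Delta=\eta-\hat\eta$, we can add a correction:
$$\hat\nu_j(\phi)=\frac1n\sum_{i=1}^n\Big[Z_{ji}\,\phi(\hat\eta(X_i))+\hat\mu_j(X_i)\,\nabla\phi(\hat\eta(X_i))\cdot\big(W_i-\hat\eta(X_i)\big)\Big].\tag{2}$$
In the corrected version, indexed by $\lambda=1$, we set $\hat\mu_0=1$. In the plug-in version, $\lambda=0$, we set all three $\hat\mu_j$ to zero. In either case Taylor's theorem gives
$$\Big|\mathbb E\hat\nu_j(\phi)-\nu_j(\phi)-\mathbb E\big[(\hat\mu_j-\mu_j)\nabla\phi(\hat\eta)\cdot\Delta\big]\Big|\le\tfrac12\|\Delta\|^2\,\|\nabla^2\phi\|_\infty.\tag{3}$$
Let $\hat\Phi(u,v)=\hat\nu_0(u)+\hat\nu_2(v)-\hat\nu_1(uv)$.

One could fit $m$ and $\alpha$ separately and insert them into $\hat\Phi$. The difficulty is that a mean squared error guarantee lets $\hat\eta$ be poor on part of the population, and the fitted curves can inherit that error. We instead use a procedure whose output is stable even when the curves are not.

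### 4.2 Saddle-value estimator

**The game.** For $1/h$ a positive integer, let $V_h$ be the tensor-product splines on $T$ of degree $\lceil S\rceil+3$ with simple knots at $h\mathbb Z$. Put $K_j=h^{\min\{s-j,0\}}$ and
$$\mathcal C_h=\big\{v\in V_h:\ \|\nabla^jv\|_\infty\le MK_j,\ j=0,1,2\big\},$$
where $M$ is a sufficiently large constant. The estimator is
$$\check\theta=\min_{u\in\mathcal C_h}\max_{v\in\mathcal C_h}\hat\Phi(u,v),\qquad \hat\theta=\check\theta\ \text{clipped to }[-1,1].\tag{4}$$
This is a finite-dimensional bilinear game with convex constraints. Jiang and Huang (2020) use game values of a doubly robust functional in off-policy evaluation.

Both players are constrained at the rougher level $s$. This is tight enough for (3) to hold with a uniform bound over the game. It is also loose enough for either player to cancel the sampling noise at scale $h$.

Given a target rate $r\le1$, we choose
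$$1/h=\lfloor r^{-1/(S+s)}\rfloor.\tag{5}$$
If $r>1$ we return zero. For a black-box score we take $r=r_{\rm bb}$, with $\lambda=1$ exactly when $\delta\ge n^{-1/2}$.

**Using a hypothesis class.** Split the sample into three equal folds. On the first, let $\hat\eta$ be the least squares fit of $W$ over $\mathcal F$.

The second fold supplies $\hat\mu_1,\hat\mu_2$. By (3), they need not be accurate. Their errors need only be nearly uncorrelated with $\nabla\phi(\hat\eta)\cdot(f-\hat\eta)$ for $f\in\mathcal F$. This is a multiaccuracy requirement (Hébert-Johnson et al., 2018). We meet it by defensive forecasting (Vovk et al., 2005) with the product update of Cesa-Bianchi et al. (2007).

Let $\mathcal D$ be the set of gradients $\nabla\phi$ with $\|\nabla\phi\|_\infty\le1$ and $\phi\in\operatorname{span}\{uv:u,v\in V_h\}$. Let $\mathcal D_0\subset\mathcal D$ be a smallest $1/2$-net in the sup norm. Define the tests
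$$\mathcal L=\Big\{x\mapsto \frac{D(\hat\eta(x))\cdot(f(x)-\hat\eta(x))}{8\sqrt k}:\ D\in\mathcal D_0,\ f\in\mathcal F\Big\}.$$
For each $j\in\{1,2\}$, start from $\pi_0\equiv1$ and pass through the fold, setting
$$p_i(x)=\operatorname{sign}\sum_{\ell\in\mathcal L}\pi_{i-1}(\ell)\ell(x),\qquad \pi_i(\ell)=\pi_{i-1}(\ell)\big[1+\ell(X_i)(Z_{ji}-p_i(X_i))\big].$$
Let $\hat\mu_j$ be the average of the $p_i$. On the third fold, compute (4) with $\lambda=1$ and $r=r_{\rm cl}$.

**Validity.** Both procedures attain the lower bounds.

**Theorem 2.** *In the setting of Theorem 1, assume that $S\ge k+1$ or $\beta+\gamma>k+2$. Then the estimators above have risk $\lesssim r_{\rm bb}$ and $\lesssim r_{\rm cl}$, respectively. Hence*
$$\mathcal R_{\rm bb}\asymp r_{\rm bb},\qquad \mathcal R_{\rm cl}\asymp r_{\rm cl}.$$

**Theorem 3.** *Fix $P\in\mathcal P$ and a sequence of black boxes with errors at most $\delta_n,\varepsilon_n$. Suppose that:*

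1. *$s>1$ and $\beta+\gamma>k+2$;*
2. *$\varepsilon_n\to0$ and $\varepsilon_n\delta_n+\delta_n^{2\tau_2}=o(n^{-1/2})$.*

*Use $\lambda=1$ and $r=n^{-1/2}/\log n+\varepsilon_n\delta_n+\delta_n^{2\tau_2}$. Then $\sqrt n(\check\theta-\theta)$ converges in distribution to $\mathcal N(0,\operatorname{Var}\varphi)$, where*
$$\varphi=m+A\alpha(Y-m)+\big[(1-\mu_1\alpha)\nabla m+(\mu_2-\mu_1m)\nabla\alpha\big]\cdot(W-\eta)$$
*and $m,\alpha$ and their gradients are evaluated at $\eta(X)$.*

Appendix A proves both theorems.

## 5 Consequences

Assume the smoothness condition of Theorem 2. If the score is known, the rate is $n^{-1/2}$ for every $s>0$. If instead $\delta\ge n^{-1/2}$, the parametric rate is attainable if and only if
$$s\ge1,\qquad \varepsilon\delta\lesssim n^{-1/2},\qquad \delta\lesssim n^{-1/(4\tau_2)}.$$
In particular, $\varepsilon=\delta=n^{-1/4}$ suffices exactly when $s\ge2$. The table shows the case $k=1$ and $S=2$, with $\varepsilon=\delta\ge n^{-1/2}$ for a black box and $\rho=0$ for a class.

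| $s$ | Black-box rate | Parametric rate: black box | Parametric rate: class |
|---|---|---|---|
| $2$ | $n^{-1/2}+\delta^2$ | iff $\delta\lesssim n^{-1/4}$ | iff $\log N\lesssim n^{1/2}$ |
| $1$ | $n^{-1/2}+\delta^{3/2}$ | iff $\delta\lesssim n^{-1/3}$ | iff $\log N\lesssim n^{1/3}$ |
| $1/2$ | $n^{-5/12}+\delta^{5/4}$ | never | never, even for $N=2$ |

The theorems also measure the value of knowing the class. Let $s\ge2$ and $\delta^2=\log N/n$. A fitted score with only its error guarantee gives the rate $n^{-1/2}+\delta$. Access to a class of size $N$ containing the score improves this to $n^{-1/2}+\delta^2$.

## 6 Discussion

We have found how accurately a score must be learned before one can adjust for it. The rougher of the two functions of the score sets the thresholds: one derivative is needed for the parametric rate, and two for the $n^{-1/4}$ rule.

The results have limits. When $S<k+1$ and $\beta+\gamma\le k+2$, Theorem 1 still holds, but we do not claim it is sharp. The tuning uses the smoothness levels and error bounds. The procedure for a hypothesis class enumerates its tests and is not computationally efficient. Finally, additional structure, such as sufficiency of the score for the outcome, may allow faster rates.

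## Appendix A. Proof of the Upper Bounds

Write $\bar s=\min\{s,2\}$. The loss is at most 2 and both rates are at least $n^{-1/2}$. We may therefore assume that $n$ exceeds a large constant and that $r\le1$.

### A.1 Spline projections

We use the following standard facts (Schumaker, 2007, Chapters 4, 6 and 12). The space $V_h$ contains the constants and has a B-spline basis $B=(B_i)$ of size $\asymp h^{-k}$, indexed by lattice points. Each $B_i$ is supported in a cube of side $O(h)$ around its lattice point, and $\|\nabla^jB_i\|_\infty\lesssim h^{-j}$ for $j\le2$. Also $\int_T(x\cdot B)^2\asymp h^k|x|^2$. Finally, a function in $H^p(C)$ with $0<p\le S$ is within $O(h^p)$ of $V_h$ in the sup norm.

Note that $\alpha\in H^\gamma(C)$, and that the measure $\nu_1$ has a density bounded above and below. Let $m_h,\alpha_h$ be the $L_2(\nu_1)$ projections of $m,\alpha$ onto $V_h$, and let $G=h^{-k}\nu_1(BB^\top)$.

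**Lemma 4.** *We have $\|G^{-1}\|_{\infty\to\infty}\lesssim1$, $\|m_h-m\|_\infty\lesssim h^\beta$ and $\|\alpha_h-\alpha\|_\infty\lesssim h^\gamma$. For $M$ large enough, $\mathcal C_h$ contains $m_h+x\cdot B$ and $\alpha_h+x\cdot B$ whenever $|x|_\infty\le h^{\bar s}$. If $s>1$, then $\nabla m_h\to\nabla m$ and $\nabla\alpha_h\to\nabla\alpha$ uniformly as $h\to0$.*

*Proof.* The first bound is the usual band-matrix argument (Demko et al., 1984). The spectrum of $G$ lies in an interval $[c,C]$, so $G^{-1}=C^{-1}\sum_{i\ge0}(I-G/C)^i$. The $i$th power has spectral norm at most $(1-c/C)^i$ and $O((i+1)^k)$ nonzero entries per row. Its rows thus have $\ell_1$ norm $\lesssim(i+1)^{k/2}(1-c/C)^i$, which is summable.

Take $\tilde m\in V_h$ within $O(h^\beta)$ of $m$. The coefficient vector of $m_h-\tilde m$ is $G^{-1}h^{-k}\nu_1(B(m-\tilde m))$, whose entries are $O(h^\beta)$. This bounds $m_h-m$, and $\alpha_h$ is treated identically.

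Now let $u=m_h+x\cdot B$ with $|x|_\infty\le h^{\bar s}$. Regard $m$ as a member of $H^{\bar s}(C)$. On each mesh cell, $u$ differs from the corresponding Taylor polynomial of $m$ by a polynomial of size $O(h^{\bar s})$. By equivalence of norms on polynomials of fixed degree, the $j$th derivatives of this difference are $O(h^{\bar s-j})$. The Taylor polynomial has bounded derivatives, so $\|\nabla^ju\|_\infty\lesssim K_j$. If $s>1$, the same argument gives $\|\nabla u-\nabla m\|_\infty\lesssim h^{\bar s-1}$. It applies equally to $\alpha$. ∎

### A.2 Expansion of the game value

For fixed $\hat\eta$ and $\hat\mu_j$ as used in (2), define
$$\kappa=\max_j\sup_{D\in\mathcal D}\big|\mathbb E[(\hat\mu_j-\mu_j)\,D(\hat\eta)\cdot\Delta]\big|,\qquad \sigma^2=\frac1{nh^{k+2\lambda}},\qquad R_j=\hat\nu_j-\mathbb E\hat\nu_j,$$
and let $\Lambda=R_0(m_h)+R_2(\alpha_h)-R_1(m_h\alpha_h)$.

**Proposition 5.** *Suppose $\|\Delta\|^2\lesssim h^{k+2}$ and $\sigma\log n\le h^{\bar s}$. There is an event $\mathcal E$ of probability at least $1-1/n$ such that*
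$$\mathbb E\big[|\check\theta-\theta-\Lambda|\,\mathbf 1_{\mathcal E}\big]\lesssim h^{S+s}+\kappa K_1+\|\Delta\|^2K_2+\sigma^2.\tag{6}$$
*Consequently,*
$$\mathbb E|\hat\theta-\theta|\lesssim K_1^\lambda n^{-1/2}+h^{S+s}+\kappa K_1+\|\Delta\|^2K_2+\sigma^2.\tag{7}$$

*Proof. Step 1: remove the bias.* Since $K_1^2\le K_2$, for $u,v\in\mathcal C_h$ each of $u,v,uv$ has gradient $O(K_1)$ and Hessian $O(K_2)$. Define
$$\tilde\Phi(u,v)=\Phi(u,v)+R_0(u)+R_2(v)-R_1(uv).$$
By (3),
$$\sup_{\mathcal C_h\times\mathcal C_h}|\hat\Phi-\tilde\Phi|\lesssim\kappa K_1+\|\Delta\|^2K_2 .$$
The min-max values of the two games differ by at most this amount.

*Step 2: expand the centered game.* Write $u=m_h+x\cdot B$ and $v=\alpha_h+y\cdot B$. Both $m_h-m$ and $\alpha_h-\alpha$ are orthogonal to $V_h$ in $L_2(\nu_1)$. So (1) gives
$$\tilde\Phi(u,v)=\theta-\nu_1\big((m_h-m)(\alpha_h-\alpha)\big)+\Lambda+h^k\big[\zeta^\top x+\xi^\top y-x^\top(G+\Xi)y\big],\tag{8}$$
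where
$$\xi=h^{-k}[R_2(B)-R_1(m_hB)],\quad \zeta=h^{-k}[R_0(B)-R_1(\alpha_hB)],\quad \Xi=h^{-k}R_1(BB^\top).$$
The second term of (8) is $O(h^{S+s})$ by Lemma 4.

*Step 3: bound the noise.* If $\hat\eta\in\operatorname{supp}B_i$, then either $|\Delta|>h$ or $\eta$ is within $h$ of that support. Hence
$$\mathrm P(\hat\eta\in\operatorname{supp}B_i)\lesssim h^k+\|\Delta\|^2/h^2\lesssim h^k .$$
Since $K_1\le1/h$, every entry of $\xi,\zeta,\Xi$ is an average of $n$ independent centered variables of size $O(h^{-k-\lambda})$ and variance $O(h^{-k-2\lambda})$. In particular,
$$h^k\,\mathbb E\big[|\xi|^2+|\zeta|^2\big]\lesssim\sigma^2.\tag{9}$$
There are $O(h^{-k})=O(n)$ nonzero entries. Bernstein's inequality and a union bound give an event $\mathcal E$ of probability at least $1-1/n$ on which all of them are
$$O\big(\sigma\sqrt{\log n}+\sigma^2\log n\big)=O\big(h^{\bar s}/\sqrt{\log n}\big).$$
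The matrix $\Xi$ has $O(1)$ nonzero entries per row. For large $n$, on $\mathcal E$, it follows that $\|(G+\Xi)^{-1}\|_{\infty\to\infty}\lesssim1$. By symmetry the spectral norm is also $O(1)$.

*Step 4: exhibit a saddle point.* On $\mathcal E$, let $x^*=(G+\Xi)^{-1}\xi$ and $y^*=(G+\Xi)^{-1}\zeta$. Their entries are at most $h^{\bar s}$ in absolute value, so both are feasible by Lemma 4. If $x=x^*$, the bracket in (8) equals $\zeta^\top(G+\Xi)^{-1}\xi$ for every $y$. If $y=y^*$, it equals the same number for every $x$. This is therefore its min-max value. Its absolute value is $O(|\zeta||\xi|)$, so (9) and Step 1 prove (6).

Finally, $\Lambda$ is a centered average of independent variables of size $O(K_1^\lambda)$. Clipping cannot increase the error, and $\mathcal E^c$ contributes at most $2/n\le2\sigma^2$. This proves (7). ∎

### A.3 Theorem 2 for a black-box score

By (5), $r\le h^{S+s}\lesssim r$. Since $\tau_j=(S+s)/(S+\max\{s,j\})$, every $d\ge0$ satisfies
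$$d^{\tau_j}\le r\quad\Longrightarrow\quad d\le h^{S+\max\{s,j\}}=h^{S+s}/K_j.\tag{10}$$

Put $p=S+\max\{s,1\}$. The assumption gives $k+2\le p$, and always $2\bar s\le p$. These cannot both be equalities. That would force $S=s\le2$ and $2S=k+2$, which contradicts each of $S\ge k+1$ and $S+s>k+2$. Thus $k+2+2\bar s<2p$. Also $S+s\ge k+1$.

Suppose $\lambda=1$. Then $n^{-\tau_1/2}\le r$, so $n^{-1/2}\le h^p$ by (10). It follows that
$$K_1n^{-1/2}\le h^{S+s},\qquad \sigma^2\le h^{2p-k-2}\le h^{S+s},\qquad \sigma^2h^{-2\bar s}\le n^{-1+(k+2+2\bar s)/(2p)}.\tag{11}$$
The last exponent is negative, so $\sigma\log n\le h^{\bar s}$ for large $n$. By Cauchy–Schwarz, $\kappa\le\varepsilon\delta$.

Suppose $\lambda=0$. Then $n^{-1/2}\le h^{S+s}$, so
$$\sigma^2\le h^{2(S+s)-k}\le h^{S+s},\qquad \sigma^2h^{-2\bar s}\le n^{-1+(k+2\bar s)/(2S+2s)}.$$
This exponent is also negative. Here $\kappa\le\delta=\min\{\delta,n^{-1/2}\}$.

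In both cases (10) gives $\kappa K_1\le h^{S+s}$, $\delta^2K_2\le h^{S+s}$ and $\delta^2\le h^p\le h^{k+2}$. Proposition 5 applies, and (7) is $O(r)$. ∎

### A.4 Theorem 2 for a hypothesis class

Let each fold have size $n$, which affects only constants. Bounds (10) and (11) hold as before.

*First fold.* The excess loss $|W-f|^2-|W-\eta|^2$ is bounded, with mean $\|f-\eta\|^2$ and variance $O(\|f-\eta\|^2)$. Bernstein's inequality and a union bound give, with probability at least $1-e^{-z}$,
$$\|\Delta\|^2\lesssim\rho^2+(\log N+z)/n .$$
Hence $\mathbb E\|\Delta\|^2\lesssim\rho^2+\log N/n$. By (10), $\rho\le h^p$, and both $\rho^2$ and $\log N/n$ are at most $h^{S+\max\{s,2\}}$. Thus $K_2\,\mathbb E\|\Delta\|^2\lesssim r$. Moreover $\log n/n=h^{k+2}\sigma^2\log n\le h^{k+2}$. Taking $z=\log n$ shows that $\|\Delta\|^2\lesssim h^{k+2}$ with probability at least $1-1/n$.

*Second fold.* Condition on the first fold and fix $j\in\{1,2\}$. Only $O(h^{-k})$ products $B_iB_{i'}$ are nonzero, so $\mathcal D$ is the unit ball of a normed space of dimension $O(h^{-k})$. Therefore $\log|\mathcal L|\lesssim\log N+h^{-k}$.

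Put $z_i(\ell)=\ell(X_i)(Z_{ji}-p_i(X_i))$. Since $|\ell|\le1/4$, we have $|z_i(\ell)|\le1/2$. The choice of sign and $|Z_{ji}|\le1$ give $\sum_\ell\pi_{i-1}(\ell)z_i(\ell)\le0$. The total weight never increases, so $\pi_n(\ell)\le|\mathcal L|$.

Write $P[\cdot]$ for expectation over a fresh record. Using $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$,
$$\mathbb E\Big[\frac1{1+z_i(\ell)}\ \Big|\ \text{past}\Big]\le\exp\big(-P[\ell(\mu_j-p_i)]+8\|\ell\|^2\big).$$
Iterating this inequality and using $\pi_n(\ell)\le|\mathcal L|$ gives
$$\mathbb E\exp\big(nP[\ell(\mu_j-\hat\mu_j)]-8n\|\ell\|^2\big)\le|\mathcal L|.$$
Sum over $\ell$ and apply Jensen's inequality:
$$\mathbb E\max_{\ell\in\mathcal L}\big\{P[\ell(\mu_j-\hat\mu_j)]-8\|\ell\|^2\big\}\le\frac{2\log|\mathcal L|}n.\tag{12}$$

Choose $f^*\in\mathcal F$ with $\|f^*-\eta\|\le\rho$. Replacing $\Delta$ by $f^*-\hat\eta$ changes $\kappa$ by at most $2\rho$. The supremum of a linear functional over $\mathcal D$ is at most twice its maximum over $\mathcal D_0$. The tests built from $f^*$ satisfy $\|\ell\|^2\lesssim\rho^2+\|\Delta\|^2$. So (12), averaged over the first fold, gives
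$$\mathbb E\kappa\lesssim\rho+\frac{\log N+h^{-k}}n .$$
Since $K_1\le K_2\le h^{-2}$, we obtain
$$K_1\mathbb E\kappa\lesssim K_1\rho+K_2\frac{\log N}n+\sigma^2\lesssim r .$$

*Third fold.* Apply (7) conditionally on the first two folds, on the event that $\|\Delta\|^2\lesssim h^{k+2}$, and take expectations. The complement contributes at most $2/n$. The risk is $O(r)$. ∎

### A.5 Theorem 3

Here $K_1=1$, $h\to0$ and $h\ge(\sqrt n\log n)^{-1/(S+s)}$. Since $k+2<S+s$ and $2\bar s\le S+s$, we have $\sigma^2=o(n^{-1/2})$ and eventually $\sigma\log n\le h^{\bar s}$. By (10), $\delta_n^2\le h^{k+2}$ and $\delta_n^2K_2\lesssim r$. Also $\kappa\le\varepsilon_n\delta_n$. So (6) gives $\check\theta-\theta=\Lambda+o_P(n^{-1/2})$.

By Lemma 4, $m_h,\alpha_h$ and their gradients converge uniformly to continuous limits. Also $\hat\eta\to\eta$ and $\hat\mu_j\to\mu_j$ in $L_2$. The summand in $\Lambda$ is uniformly bounded, so it converges in $L_2$ to $\varphi-\mathbb E\varphi$. Chebyshev's inequality and the central limit theorem finish the proof. ∎

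## Appendix B. Proof of the Lower Bounds

It suffices to treat $k=1$. For larger $k$, append the same $k-1$ independent uniform coordinates to the record, the label and all scores.

We use Le Cam's bound for mixtures. Suppose $\theta$ is constant on each of two families, the two values differ by $d$, and some mixtures of their $n$-sample laws are within total variation $1/2$. Then the minimax risk is at least $d/4$.

For the term $n^{-1/2}$, take $A=1$, a uniform $W=\eta$, an independent sign $Y$ with mean $0$ or $1/(2\sqrt n)$, and $X=(\eta,Y)$. The functions $\eta,\mu_1,\mu_2$ are the same under both laws. The $n$-sample Kullback–Leibler divergence is at most $1/4$, so Pinsker's inequality gives the bound. All the other terms come from one construction, and terms equal to zero need no proof.

### B.1 Two laws for the conditional means

Fix $j\in\{1,2\}$ and $a,b\in(0,1]$.

- If $s\ge j$, set $h=1$.
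- If $s<j$, require $b\ge a^S$ and set $h=(ba^j)^{1/(S+j)}$.

In both cases,
$$a\le h\le1,\qquad b(a/h)^j\le h^S,\qquad h^s\,b(a/h)^j=(ba^j)^{\tau_j}.\tag{13}$$

Fix a smooth nonzero $\psi_0$ with values in $[0,1]$ and support in $[-1/8,1/8]$. Place $\lfloor1/h\rfloor$ non-overlapping intervals of length $h/2$ in $[-1/4,1/4]$, with centers $t_i$. Let $\psi(t)=\sum_i\psi_0((t-t_i)/h)$ and
$$\chi(t)=\Big(\frac ha\Big)^j\times\begin{cases}\psi(t-a/8)-\psi(t+a/8),&j=1,\\ \psi(t-a/8)+\psi(t+a/8)-2\psi(t),&j=2.\end{cases}$$
Write $\langle\cdot\rangle$ for the uniform average on $[-1,1]$. Then
$$\langle\chi\rangle=0,\qquad \|\chi^{(i)}\|_\infty\lesssim h^{-i}\ \ (0\le i\le\lceil S\rceil),\qquad \langle\chi^2\rangle\gtrsim1.\tag{14}$$
For the last bound, rescale one interval. There $\chi$ is a difference quotient of $\psi_0$ with parameter $a/h\in(0,1]$. It is nonzero because $\psi_0$ has compact support. It is continuous in the parameter and tends to a nonzero multiple of $\psi_0^{(j)}$ as $a/h\to0$. Its $L_2$ norm is therefore bounded below, and the intervals have total length at least $1/4$.

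Write $\mu=(\mu_1,\mu_2)$ and $\mu^\circ=(1/2,0)$. Let $e=(0,1)$ if $\beta\ge\gamma$ and $e=(1,0)$ otherwise, and let $e'$ be the other coordinate vector. Let $w\le1/4$ be a small positive constant. Densities below are relative to the uniform law.

**Hypothesis 0.** The score $\eta$ is uniform. Given $\eta$, the vector $\mu$ equals $\mu^\circ\pm be/8$ with probability $1/4$ each, and $\mu^\circ+2wh^s\chi(\eta)e'$ with probability $1/2$.

We split off a *marked* part of this law. Draw $u$ with sub-probability density $2w\psi$, and independent fair signs $\varsigma,\omega$. Set
$$\mu=\mu^\circ+\varsigma be/8,\qquad \eta=u+aI/8,\qquad I=\begin{cases}-\varsigma,&j=1,\\ \omega\,\mathbf 1\{\varsigma=-1\},&j=2.\end{cases}$$
For each value of $\varsigma$, the resulting density of $\eta$ is at most $w\le1/4$. So the remaining, unmarked, part is a nonnegative measure.

**Hypothesis 1.** Keep the unmarked part. In the marked part, replace $\varsigma$ by $-\varsigma$ in the definition of $I$ only.

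The joint law of $(u,I)$ is unchanged, so $\eta$ is still uniform. Comparing the marked densities for $\varsigma=\pm1$ gives, under hypothesis $\iota\in\{0,1\}$,
$$\mathbb E[\mu\mid\eta=t]=\mu^\circ+wh^s\chi(t)\,e'+\iota\,\frac{wb}{4j}\Big(\frac ah\Big)^j\chi(t)\,e .$$
Thus $g=\frac12+c_1\chi$ and $m=c_2\chi/g$, where $0\le c_1\le wh^\gamma$ and $0\le c_2\le wh^\beta$ by (13).

For small $w$ we have $g\in[1/4,3/4]$. By (14), the $i$th derivatives of $g-\frac12$ and $m$ are then $O(wh^{\gamma-i})$ and $O(wh^{\beta-i})$. Treating increments shorter and longer than $h$ separately gives Hölder constants $O(w)$. Both hypotheses therefore meet the conditions defining $\mathcal P$. Since $\langle\chi\rangle=0$,
$$\theta=\big\langle c_2\chi\,(1/g-2)\big\rangle=-2c_1c_2\langle\chi^2/g\rangle .$$
This vanishes under hypothesis 0. By (13) and (14), the two values satisfy
$$|\theta_1-\theta_0|\gtrsim(ba^j)^{\tau_j}.\tag{15}$$

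### B.2 Labels and records

The labels take values $W,Y\in\{\pm1\}$ and $A\in\{0,1\}$. For unmarked units, draw $W,A,Y$ independently with means $\eta$, $\mu_1$ and $\mu_2/\mu_1$, which is possible for small $w$. For marked units, use the probabilities
$$\tfrac18\big[1+W\eta+(2A-1)(2\mu_1-1)+2AY\mu_2\big].\tag{16}$$
The bracket is at least $1/2$ on the marked part. In both cases $(W,A,AY)$ has mean $(\eta,\mu_1,\mu_2)$.

The record is $X=(X_0,U_1,U_2,\dots)$, where the $U_l$ are independent fair signs and $X_0=(\text{mark},\hat\eta,\hat\mu)$. The black boxes read their values from $X_0$. For unmarked units $(\hat\eta,\hat\mu)=(\eta,\mu)$, and for marked units $\hat\eta=u$. Thus $|\hat\eta-\eta|\le a$ always. We complete the definition for marked units in three ways. In each, $X$ has the same law under both hypotheses.

**(a) Shift.** Take $j=1$, $b=1$ and $\hat\mu=\mu$. Then $X_0$ reveals $\varsigma$, so under each hypothesis $\eta$ is a function of $X_0$. The two functions differ by at most $a/4$. By (16), the $\chi^2$ divergence for one observation is at most $a^2/8$, and so is the Kullback–Leibler divergence. If $a\le n^{-1/2}$, Pinsker's inequality bounds the $n$-sample total variation by $1/4$.

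**(b) Correlation.** Take $j=1$ and $\hat\mu=\mu^\circ$, so that $|\hat\mu-\mu|\le b$. Define $P_{\iota,l}$ by using $U_l$ as the sign $\varsigma$.

**(c) Spread.** Take $j=2$, $b=1$ and $\hat\mu=\mu$. Define $P_{\iota,l}$ by using $U_l$ as the sign $\omega$.

In (b) and (c), the conditional means under $P_{\iota,l}$ are functions of $X$ with the joint law of hypothesis $\iota$. So $P_{\iota,l}\in\mathcal P$, with parameter $\theta_\iota$.

Let $Q$ be the law obtained by drawing the labels using $(\hat\eta,\hat\mu)$ in place of $(\eta,\mu)$. It does not depend on $\iota$. Because (16) is affine,
$$\frac{dP_{\iota,l}}{dQ}=1+U_l\,D_\iota(X_0,W,A,Y),$$
where $|D_\iota|\le1$ in (b) and $|D_\iota|\le a/4$ in (c). Under $Q$, the $U_l$ are independent of each other and of $(X_0,W,A,Y)$. Hence, for every $J\ge1$,
$$\chi^2\Big(\frac1J\sum_{l\le J}P_{\iota,l}^{\otimes n}\ \Big\|\ Q^{\otimes n}\Big)=\frac{(1+\mathbb E_QD_\iota^2)^n-1}{J}.\tag{17}$$
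If this is at most $1/8$ for both values of $\iota$, the two mixtures are within total variation $\sqrt{1/8}<1/2$.

### B.3 Conclusion

**Black-box score.** We apply (15) and Le Cam's bound three times, taking $J$ as large as needed in (17).

- Construction (a) with $a=\min\{\delta,n^{-1/2}\}$ gives $\min\{\delta,n^{-1/2}\}^{\tau_1}$.
- Construction (c) with $a=\delta$ gives $\delta^{2\tau_2}$.
- Construction (b) with $a=\delta$ and $b=\varepsilon$ gives $(\varepsilon\delta)^{\tau_1}$. It is unavailable only if $s<1$ and $\varepsilon<\delta^S$. In that case $(\varepsilon\delta)^{\tau_1}\le\delta^{S+s}\le\delta^{2\tau_2}$, which is already covered.

Together with the term $n^{-1/2}$, these give $\mathcal R_{\rm bb}\gtrsim r_{\rm bb}$.

**Hypothesis class.** We use the same three constructions.

- Construction (a) with $a=n^{-1/2}$ uses two score functions and gives $n^{-\tau_1/2}$.
- Construction (b) with $a=\rho$, $b=1$, $\mathcal F=\{\hat\eta\}$ and large $J$ gives $\rho^{\tau_1}$.
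- In construction (c), take $a^2=\log N/n$ and $J=\lfloor N/2\rfloor$, and let $\mathcal F$ consist of the scores of the $2J\le N$ laws $P_{\iota,l}$. Then (17) is at most
$$\frac{N^{1/16}-1}{J}\le\frac{N-1}{16J}\le\frac18 .$$
This gives $(\log N/n)^{\tau_2}$.

Hence $\mathcal R_{\rm cl}\gtrsim r_{\rm cl}$, which proves Theorem 1. ∎
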